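# Memory versus speed for time-invariant distributed optimization on unbalanced graphs without auxiliary messages

Claude

*Autonomous unpublished manuscript*

Dear editor,

In distributed optimization, a set $\mathcal V$ of agents cooperates over a communication graph to find

$$x^\star=\arg\min_{\omega\in\mathbb R^n}\sum_{i\in\mathcal V}f_i(\omega),\tag{1}$$

where the cost $f_i$ is known only to agent $i$. Each agent keeps an estimate $x_i$ of $x^\star$ and some auxiliary states. A basic design question is whether the auxiliary states must be transmitted.

The saddle-point dynamics of [1] transmit them. Kia et al. [2] avoided this on balanced digraphs. Li and Ding [3] did so on all strongly connected digraphs, using

$$\dot x=-\gamma\nabla\tilde f(x)-\alpha\Xi\mathcal Lx-v,\qquad \dot v=\alpha\beta\,\Xi\mathcal Lx.\tag{2}$$

Here $\tilde f(x)=\sum_if_i(x_i)$, $\mathcal L$ is the Laplacian, and $\Xi=\operatorname{diag}(\xi)$ contains its positive left null vector. Kronecker factors $I_n$ are omitted throughout. They implemented (2) by the forward Euler method, so that one step costs one communication round.

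The number of rounds depends on the *imbalance* $\kappa=\max_i\xi_i/\min_i\xi_i$. Ratios of this kind can be factorial in the number of agents [4]. The gradient gain certified in the recent primal-dual analysis [5] is proportional to $\min_i\xi_i$. For general linear-span methods on nonconvex problems, Liang et al. [6] proved a lower bound logarithmic in $\kappa$, and nearly attained it with auxiliary messages and inner communication loops. These results do not say what is lost by keeping the structure of (2).

We determine this loss. We consider smooth time-invariant algorithms, started at rest, in which agent $i$ has $k$ states and measures only its own gradient and $(\mathcal Lx)_i$. Suppose that each agent's law depends only on $\xi_i$ and on global bounds. For $k\ge2$, the best worst-case time constant on smooth strongly convex costs is then $\kappa^{1/k}$ rounds. For a fixed condition number greater than one, this holds up to factors polynomial in $k$, the network size and a hitting time. In comparison, the gains certified in [3] need order $\kappa$ rounds, up to a polynomial factor.

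On explicit graphs with at most $N$ agents, it follows that such algorithms need $\Omega(N)$ states per agent to have a polynomial time constant. Two states suffice if one auxiliary vector is transmitted, as in the push–pull method [7, 8]. The lower bound does not cover algorithms that use a clock or reweight individual arcs.

The first step of our lower bound uses the conformal-mapping view of gain margins [9], which was applied to centralized optimization in [10]. Our design follows the known decomposition into a consensus estimator and an optimizer [11]. It also uses the ideas of high-order dynamic consensus [12] and weighted small-gain analysis [13].

## Methodology

Let $\mathcal G$ be a strongly connected digraph with $\nu\ge2$ agents. Its Laplacian has $l_{ij}=-1$ if agent $i$ listens to agent $j\ne i$. The other off-diagonal entries and all row sums are zero. We normalize $\xi$ and number the agents so that $\xi_1=\max_i\xi_i=1$. A subscript $\circ$ deletes the index 1 from a vector or matrix, and $\mathbf 1$ is the all-ones vector.

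Consider the random walk with generator $-\mathcal L$ started at $i$. The entry $(\mathcal L_\circ^{-1})_{ij}\ge0$ is the expected time that it spends at $j$ before reaching agent 1. We call $\|\mathcal L_\circ^{-1}\|_\infty$ the *hitting time*. It measures how slowly the network follows agent 1.

**Assumption 1.** Every $f_i$ is $m$-strongly convex and has a $K$-Lipschitz gradient, where $0<m<K$. We write $\sigma=(K-m)/(K+m)$.

**Assumption 2.** The graph is strongly connected, with at most $N$ agents, imbalance at most $\kappa$, and hitting time at most $H$, where $H\ge3$.

The matrix $\mathcal L^\dagger=\Xi^{-1}\mathcal L^{\mathrm T}\Xi$ is the weighted Laplacian of the time-reversed walk. The inverses of $\mathcal L^\dagger_\circ$ and $\mathcal L_\circ$ have the same diagonal. Since the expected time spent at $j$ is largest for a walk started at $j$, we obtain

$$\|(\mathcal L^\dagger_\circ)^{-1}\|_\infty\le NH.\tag{3}$$

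For the lower bound it suffices to take $n=1$. A *state-only algorithm with $k$ states* has the form

$$\zeta_i(t+1)=\Phi_i\big(\zeta_i(t),\,f_i'(x_i(t)),\,(\mathcal Lx(t))_i\big),\qquad x_i=\Theta_i(\zeta_i),\qquad \zeta_i(0)=0\in\mathbb R^k.\tag{4}$$

The maps $\Phi_i,\Theta_i$ form the *law* of agent $i$. They are $C^1$, vanish at the origin, and depend on the costs only through $m$ and $K$. The Euler scheme for (2) is an example with $k=2$.

**Definition 1.** Algorithm (4) has *time constant* $\tau>1$ on $\mathcal G$ if the following hold for every $d\in[m,K]^\nu$, with costs $f_i(\omega)=d_i\omega^2/2-c_i\omega$.

(a) There is $C$ such that $\|x(t)-x^\star\mathbf 1\|\le C\|c\|(1-1/\tau)^t$ for all $t$ and all sufficiently small $c$.

(b) For $c=0$, the closed-loop Jacobian at the origin has no eigenvalue outside the closed unit disc.

The constant $C$ is unrestricted, and (b) only excludes exponentially growing internal modes.

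Linearizing (4) and taking $z$-transforms gives

$$\chi_ix_i=-a_i(d_ix_i-c_i)-b_i(\mathcal Lx)_i,$$

where $\chi_i(z)$ is a monic polynomial of degree $k$, and $a_i(z),b_i(z)$ are polynomials of smaller degree. Put $\Delta_i=\chi_i+d_ia_i$. The transfer matrix $T(z)$ from $c$ to $x$ satisfies

$$\big(\operatorname{diag}(\Delta_i)+\operatorname{diag}(b_i)\mathcal L\big)\,T=\operatorname{diag}(a_i).\tag{5}$$

The determinant of the matrix multiplying $T$ is the characteristic polynomial of the Jacobian.

The derivative of $x(t)$ with respect to $c$ at $c=0$ is the step response of $T$. By (a), it converges to $\mathbf 1\mathbf 1^{\mathrm T}/\sum_id_i$ with error $O((1-1/\tau)^t)$. Hence

$$T\text{ is analytic on }|z|>1-1/\tau,\qquad T(1)=\frac{\mathbf 1\mathbf 1^{\mathrm T}}{\sum_id_i}.\tag{6}$$

In Lemma 1 and the proof of Theorem 1, we rescale the costs and gradient inputs so that $[m,K]=[1-\sigma,1+\sigma]$.

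**Lemma 1.** Suppose that Assumption 2 holds, $\nu\ge3$, and (4) has time constant $\tau$. Then, for $d=\mathbf 1$ and all $i,j$,

$$|\nu T_{ij}(z)-1|\le\frac1{8N^2H}\qquad\text{whenever}\quad|z-1|\le r:=\frac{\sigma^2}{6656\,kN^5H\tau}.$$

*Proof.* Adding $\delta$ to $d_j$ replaces $T_{ii}$ by

$$T_{ii}-\frac{\delta\,T_{ij}T_{ji}}{1+\delta T_{jj}}.\tag{7}$$

First take any admissible $d\ge\mathbf 1$ with $d_i=1$. For $j=i$, expression (7) equals $T_{ii}/(1+\delta T_{ii})$. By (6), it has no pole in $|z-1|<1/\tau$ for any $\delta\in[-\sigma,\sigma]$. Thus $\sigma T_{ii}$ omits $(-\infty,-1]\cup[1,\infty)$ on this disc.

The map $w\mapsto2w/(1+w^2)$ sends the unit disc conformally onto the complement of these rays. Therefore $\sigma T_{ii}=2\varphi/(1+\varphi^2)$, where $\varphi$ is analytic, $|\varphi|<1$ and $0<\varphi(1)\le\sigma T_{ii}(1)\le1/3$. The Schwarz lemma gives $|\varphi(z)|\le\frac13+\frac43\tau|z-1|$. Consequently,

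$$|T_{ii}(z)|\le2/\sigma\qquad\text{for }|z-1|\le1/(8\tau).$$

Now take $d=\mathbf 1$, and apply this bound before and after adding $\sigma$ to $d_j$, where $j\ne i$. By (7), $|T_{ij}T_{ji}|\le12/\sigma^2$ on the same disc. This also holds for $j=i$. The product equals $\nu^{-2}\ge N^{-2}$ at $z=1$. By the Schwarz lemma, it has no zero in

$$|z-1|<r_1:=\sigma^2/(104N^2\tau).$$

Each rational function $T_{ij}$ thus has at most $Nk$ zeros and $Nk$ poles, all at distance at least $r_1$ from 1. Its logarithmic derivative is at most $4Nk/r_1$ in modulus on $|z-1|\le r_1/2$. For $|z-1|\le r$, we get

$$|\log(\nu T_{ij}(z))|\le4Nkr/r_1=1/(16N^2H),$$

which implies the claim. ∎

Let $\mathcal G_{p,q}$ be obtained from $\mathcal G$ by attaching two directed cycles at agent 1, containing $p$ and $q$ new agents respectively. The old entries of $\xi$ are unchanged, and the new entries equal 1. For $p,q\le3$, the hitting time remains at most $H$.

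**Theorem 1.** Let $\mathcal G$ satisfy Assumption 2, with at most $N-4$ agents and imbalance exactly $\kappa$. Give each agent of $\mathcal G$ its own law (4) with $k$ states, and give all new agents one common such law.

(i) If these laws have time constant $\tau$ on both $\mathcal G_{2,2}$ and $\mathcal G_{1,2}$, then

$$\tau\ge\frac{\sigma^2}{2\cdot10^4\,kN^5H}\Big(\frac{\kappa}{12N}\Big)^{1/k}.\tag{8}$$

(ii) If they have time constant $\tau$ on both $\mathcal G_{2,2}$ and $\mathcal G_{1,3}$, then (8) holds with exponent $1/(2k)$ in place of $1/k$.

The laws may be designed with full knowledge of $\mathcal G$. In (ii), the two graphs even have the same size, the same vector $\xi$, and the same in- and out-degrees.

*Proof.* Take $d=\mathbf 1$, and consider either of the two graphs in the hypothesis. No $a_i$ or $b_i$ is the zero polynomial, since otherwise (5) would make an entry of $T$ vanish identically. Fix $z$ with $|z-1|\le r$ at which none of them vanishes. Put $h_i=\Delta_i/b_i$ and $M=\operatorname{diag}(h_i)+\mathcal L$. Then

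$$MT=\operatorname{diag}(a_i/b_i),\tag{9}$$

so $M$ is invertible.

Lemma 1 gives $|(\mathcal LT)_{ij}|\le1/(4N^2H)$ and $1/(2N)\le|T_{ij}|\le1$. An off-diagonal entry of (9), followed by a diagonal entry, yields

$$|h_i|\le\frac1{2NH},\qquad|a_i/b_i|\le1.\tag{10}$$

We next show that $(M^{-1})_{11}$ is large. Define $w_j=(M^{-1})_{1j}/\xi_j$. For $j\ne1$, we have $(\mathcal L^\dagger w)_j=-h_jw_j$. Apply (3) to $w-w_1\mathbf 1$ and use (10). This gives $\|w\|_\infty\le|w_1|+\frac12\|w\|_\infty$.

For an agent $j$ with $\xi_j=1/\kappa$, equations (9) and (10) give

$$|w_j|=\kappa\,|T_{1j}|\,|b_j/a_j|\ge\kappa/(2N).$$

Thus $|w_1|\ge\kappa/(4N)$. By (10) and Assumption 2, $M_\circ$ is invertible. Its Schur complement $\mu=1/(M^{-1})_{11}=1/w_1$ therefore satisfies

$$|\mu|\le4N/\kappa.\tag{11}$$

We now compare the two graphs. Write $\Delta,b,h$ for the data of a new agent, and put $u=1/(1+h)$. Then $|u|\ge2/3$ and $1-u=\Delta/(\Delta+b)$.

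The Schur complement is $(My)_1$, where $y_1=1$ and $(My)_j=0$ for $j\neq1$. Along an attached cycle, $y$ takes the values $u,u^2,\ldots$. Hence on $\mathcal G_{p,q}$,

$$\mu_{p,q}=\mu_0+2-u^p-u^q,$$

where $\mu_0$ does not depend on $p,q$. In particular,

$$\mu_{2,2}-\mu_{1,2}=u(1-u),\qquad\mu_{2,2}-\mu_{1,3}=u(1-u)^2.$$

Let $\ell=1$ in case (i) and $\ell=2$ in case (ii). By (11),

$$|\Delta(z)|\le(12N/\kappa)^{1/\ell}\,|\Delta(z)+b(z)|.\tag{12}$$

By continuity, this holds throughout $|z-1|\le r$.

On $\mathcal G_{2,2}$, take the vector with entries $1$ and $-1$ at the two new agents to which agent 1 listens, and zeros elsewhere. It is an eigenvector of $\mathcal L$ with eigenvalue 1. Hence the matrix in (5) is singular at every root of the monic polynomial $\Delta+b$. By (b), these roots lie in the closed unit disc, so $|\Delta+b|\le3^k$ on $|z-1|\le r$.

On the other hand, $\Delta$ is monic of degree $k$, so Cauchy's estimate gives $\max_{|z-1|=r}|\Delta|\ge r^k$. Now (12) gives $r\le3(12N/\kappa)^{1/(\ell k)}$. Substituting the value of $r$ proves both claims. ∎

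We turn to an algorithm attaining the exponent $1/k$. For $k\ge2$, let agent $i$ store $x_i,v_{i,1},\ldots,v_{i,k-1}\in\mathbb R^n$, all initially zero. With $v_{i,k}=0$, and with a superscript $+$ denoting the next value, the update is

$$\begin{aligned}
x_i^+&=x_i-\gamma\frac{\eta_i}{\xi_i}\nabla f_i(x_i)-\alpha k\omega_i(\mathcal Lx)_i-v_{i,1},\\
v_{i,l}^+&=v_{i,l}+\alpha\binom{k}{l+1}\omega_i^{\,l+1}(\mathcal Lx)_i+v_{i,l+1},\qquad1\le l<k.
\end{aligned}\tag{13}$$

Put $\Lambda=2N^2H$ and $\varepsilon=(20\Lambda)^{-3}$, and choose

$$\alpha=\frac1{2N\varepsilon},\qquad\eta_i=\min\Big\{1,\frac{36N\xi_i}{\varepsilon}\Big\},\qquad\omega_i=\frac{\varepsilon\,\eta_i^{1/k}}{4k}.$$

The gain $\gamma$ is fixed in Theorem 2. For $k=2$, the main change from (2) is that agents with small $\xi_i$ use a proportional gain scaling as $\xi_i^{1/2}$ instead of $\xi_i$.

Let $W=I-\mathcal L/(2N)$ and $W^\dagger=\Xi^{-1}W^{\mathrm T}\Xi$. Both matrices are row-stochastic, have left fixed vector $\xi$, and have diagonal entries at least $1/2$. By Assumption 2 and (3),

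$$\|(I-W_\circ)^{-1}\|_\infty\le\Lambda,\qquad\|(I-W^\dagger_\circ)^{-1}\|_\infty\le\Lambda.\tag{14}$$

**Lemma 2.** Under Assumption 2, let $\Psi=\operatorname{diag}(\psi_i)$ be a complex matrix with

$$\psi_1\ne0,\qquad|1-\psi_i|\le1+2\varepsilon\ \text{ for all }i,\qquad\sum_i\xi_i|\psi_i-\psi_1|\le|\psi_1|/4.$$

Then $I-(I-\Psi)W$ is invertible, and $\|(I-(I-\Psi)W)^{-1}\Psi\|_\infty\le1/\varepsilon$. The same holds with $W^\dagger$ in place of $W$.

*Proof.* The properties of $W$ listed above are symmetric in $W$ and $W^\dagger$, so we treat only $W$. It suffices to prove $\|x\|_\infty\le1/\varepsilon$ whenever

$$x=(I-\Psi)Wx+\Psi g,\qquad\|g\|_\infty\le1.\tag{15}$$

The case $g=0$ then gives invertibility by scaling.

Suppose that a vector $y$ satisfies $y_i=(1-\psi_i)(Wy)_i+c_i$ for $i\ne1$. Then $((I-W)|y|)_i\le2\varepsilon\|y\|_\infty+\|c\|_\infty$ for these $i$. Since $(I-W_\circ)^{-1}$ is nonnegative, (14) gives

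$$\|y\|_\infty\le(1+4\varepsilon\Lambda)\big(|y_1|+\Lambda\|c\|_\infty\big).$$

In particular, this system has a unique solution for each $y_1$ and $c$. We may therefore write $x=x_1u+y$. Here $u$ is the solution with $u_1=1$ and $c=0$, and $y$ is the solution with $y_1=0$ and $c=\Psi g$. Since $|\psi_i|\le3$,

$$\|u\|_\infty\le1+4\varepsilon\Lambda\le2,\qquad\|y\|_\infty\le4\Lambda.$$

It remains to bound $x_1$. Put $\delta=1/(10\Lambda)$.

*Case 1: $|\psi_1|\le\delta$.* Let $Z=\sum_i\xi_i\ge1$. The hypothesis gives $\sum_i\xi_i|\psi_i|\le\frac54Z|\psi_1|$. Also, $(I-W_\circ)(u-\mathbf 1)_\circ=-(\Psi Wu)_\circ$. The second bound in (14) is a bound for $(I-W_\circ)^{-1}$ in the $\xi$-weighted $\ell^1$ norm. Therefore

$$\sum_i\xi_i|u_i-1|\le2\Lambda\cdot\tfrac54Z\delta=Z/4.$$

It follows that

$$|\xi^{\mathrm T}\Psi Wu|\ge|\psi_1|\,|\xi^{\mathrm T}u|-2\sum_i\xi_i|\psi_i-\psi_1|\ge Z|\psi_1|/4.$$

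Multiplying (15) by $\xi^{\mathrm T}$ gives $x_1\xi^{\mathrm T}\Psi Wu=\xi^{\mathrm T}\Psi(g-Wy)$. Hence $|x_1|\le5(1+4\Lambda)$.

*Case 2: $|\psi_1|>\delta$.* Put $q=1-\psi_1$. Since $W_{11}\ge1/2$, we have $(Wu)_1=(1+w)/2$ with $|w|\le1+4\varepsilon\Lambda$. Both $|q|^2$ and $|qw|^2$ are at most $1+24\varepsilon\Lambda$. The parallelogram identity gives

$$|2-q|^2-|qw|^2=2+2|\psi_1|^2-|q|^2-|qw|^2\ge2\delta^2-48\varepsilon\Lambda\ge\delta^2.$$

As $|2-q|+|qw|\le5$, we obtain $|1-q(Wu)_1|\ge\delta^2/10$. The first row of (15) reads

$$x_1\big(1-q(Wu)_1\big)=q(Wy)_1+\psi_1g_1.$$

Its right side has modulus at most $5\Lambda$, so $|x_1|\le5000\Lambda^3$.

In both cases, $\|x\|_\infty\le5000\Lambda^3(1+4\varepsilon\Lambda)+4\Lambda\le1/\varepsilon$. ∎

The next lemma converts a bounded averaging filter into an optimization algorithm.

**Lemma 3.** Let $0<\theta<1$. Let $F$ be a real rational $\nu\times\nu$ matrix with $\|F(z)\|_2\le B$ for $|z|\ge1-\theta$. Suppose that $F(1)=(b/\nu)\mathbf 1\mathbf 1^{\mathrm T}$ with $b\ge1$, and that $F'(1)$ maps $\mathbf 1^\perp$ into the span of $\mathbf 1$. Consider the feedback system, started at rest,

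$$x=-\frac{\gamma}{z-1}F(z)\,g,\qquad g(t)=\nabla\tilde f(x(t)),\qquad\gamma=\frac{\theta}{16BK}.$$

Put $g^\star=\nabla\tilde f(\mathbf 1\otimes x^\star)$. Under Assumption 1,

$$\|x(t)-\mathbf 1\otimes x^\star\|\le C\big(\|x^\star\|+\|g^\star\|\big)(1-1/\tau)^t,\qquad\tau=\frac{64BK}{m\theta},\tag{16}$$

where $C$ depends only on $F,B,\theta,m,K$.

*Proof.* Let $R=(F-F(1))/(z-1)$. By the maximum principle, $\|R\|_2\le2B/\theta$ on $|z|\ge1-\theta$. Put $\hat\gamma=b\gamma$. Since $1\le b\le B$, we have $\gamma\le\hat\gamma\le1/(4K)$. The system can be written as

$$x=\mathbf 1\otimes\bar x-\gamma Rg,\qquad\bar x^+=\bar x-\frac{\hat\gamma}{\nu}\sum_ig_i.$$

Since $\sum_ig_i^\star=0$, we have $R(1)g^\star=F'(1)g^\star=\mathbf 1\otimes p$ for some $p$. Define

$$w=\bar x-\gamma p,\qquad e=x-\mathbf 1\otimes w,\qquad\tilde x=x-\mathbf 1\otimes x^\star,\qquad\tilde g=g-g^\star.$$

Then $e=-\gamma R\tilde g+O(\|g^\star\|(1-\theta)^t)$.

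Put $\rho=1-\gamma m/4=1-1/\tau$, so that $\rho>1-\theta$. For a horizon $t_0$, let $\|y\|_*^2=\sum_{t\le t_0}\rho^{-2t}\|y(t)\|^2$. Below, $C_1$ and $C_2$ are constant multiples of $\|x^\star\|+\|g^\star\|$, independent of $t_0$. Causality and Parseval's identity give

$$\|e\|_*\le\frac{2\gamma B}{\theta}\|\tilde g\|_*+C_1=\frac{\|\tilde g\|_*}{8K}+C_1.\tag{17}$$

Let $V=\nu\|w-x^\star\|^2$. Strong convexity and cocoercivity give $2\tilde g^{\mathrm T}\tilde x\ge m\|\tilde x\|^2+\|\tilde g\|^2/K$. We also have $\|\tilde x\|^2\ge V/2-\|e\|^2$ and $2\tilde g^{\mathrm T}e\le\|\tilde g\|^2/(4K)+4K\|e\|^2$. Hence

$$\begin{aligned}
V^+&\le V-2\hat\gamma\,\tilde g^{\mathrm T}(\tilde x-e)+\hat\gamma^2\|\tilde g\|^2\\
&\le\rho^2V-\hat\gamma\Big(\frac{\|\tilde g\|^2}{2K}-5K\|e\|^2\Big).
\end{aligned}$$

Multiplying by $\rho^{-2t}$ and summing gives $\|\tilde g\|_*\le4K\|e\|_*+C_2$. With (17), this yields $\|\tilde g\|_*\le8KC_1+2C_2$ for every $t_0$. Since $m\|\tilde x\|\le\|\tilde g\|$, inequality (16) follows. ∎

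**Theorem 2.** Let Assumptions 1 and 2 hold, and let $k\ge2$. Choose

$$\theta=\frac{\varepsilon\,\kappa^{-1/k}}{8k^2},\qquad B=\frac{36N^{3/2}}{\varepsilon^2},\qquad\gamma=\frac{\theta}{16BK}.$$

Then, in every dimension $n$, algorithm (13) satisfies (16) with

$$\tau=O\Big(k^2N^{20}H^9\,\frac Km\,\kappa^{1/k}\Big),$$

where the implied constant is absolute. It also has time constant $\tau$ in the sense of Definition 1.

*Proof.* Put $s=z-1$ and $g=\nabla\tilde f(x)$. Eliminating the auxiliary states from (13) gives

$$\varepsilon s^k\Big(x_i+\frac{\gamma\eta_i}{s\,\xi_i}g_i\Big)+\big((s+\omega_i)^k-s^k\big)\big((I-W)x\big)_i=0.$$

Divide by $(s+\omega_i)^k-(1-\varepsilon)s^k$. We obtain $x=-(\gamma/s)Fg$, where

$$F=S\operatorname{diag}(\eta_i/\xi_i),\qquad S=(I-(I-\Psi)W)^{-1}\Psi,$$

$$\psi_i=\frac{\varepsilon\phi_i}{1-(1-\varepsilon)\phi_i},\qquad\phi_i=\Big(\frac s{s+\omega_i}\Big)^k.$$

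We check the hypotheses of Lemma 2 for $|z|\ge1-\theta$, $z\ne1$. Note that $2k\theta\le\omega_i\le\omega_1=\varepsilon/(4k)$. The map $z\mapsto s/(s+\omega_i)$ sends this region into the disc whose real diameter has endpoints

$$-\frac{\theta}{\omega_i-\theta}\qquad\text{and}\qquad\frac{2-\theta}{2-\theta-\omega_i}.$$

Thus $|\phi_i|\le(1+\omega_1)^k\le1+\varepsilon/2$. The denominator of $\psi_i$ has modulus between $\varepsilon/2$ and 2, so

$$0<\varepsilon|\phi_i|/2\le|\psi_i|\le2|\phi_i|.$$

Moreover, $\phi_i$ is at least as close to 1 as to $1/(1-\varepsilon)$. Therefore

$$|1-\psi_i|=\frac{|1-\phi_i|}{|1-(1-\varepsilon)\phi_i|}\le\frac1{1-\varepsilon}\le1+2\varepsilon.$$

If $\eta_i=1$, then $\psi_i=\psi_1$. Otherwise $\xi_i/\eta_i=\varepsilon/(36N)$, and $|s+\omega_i|\ge\omega_i-\theta$ gives

$$\Big|\frac{\phi_i}{\phi_1}\Big|\le\Big(\frac{\omega_1-\theta}{\omega_i-\theta}\Big)^k\le\frac1{\eta_i}\Big(1-\frac1{2k}\Big)^{-k}\le\frac2{\eta_i}.$$

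For such an agent,

$$\xi_i|\psi_i-\psi_1|\le\frac{9\xi_i}{\varepsilon\eta_i}|\psi_1|=\frac{|\psi_1|}{4N}.$$

Lemma 2 now gives $\|S\|_\infty\le1/\varepsilon$. Since $\eta_i/\xi_i\le36N/\varepsilon$, we have $\|F\|_2\le B$. In particular, the singularity at $z=1$ is removable.

Next, consider the identity

$$(I-W)S=\Psi(I-WS).\tag{18}$$

Its right side is $O(s^k)$, and $k\ge2$. Thus all columns of $S(1)$ and $S'(1)$ are multiples of $\mathbf 1$. Multiply (18) by $\xi^{\mathrm T}/s^k$ and let $s\to0$. This gives $\pi^{\mathrm T}S(1)=\pi^{\mathrm T}$, where $\pi_i=\xi_i/\eta_i\le1$. Hence $F(1)=\mathbf 1\mathbf 1^{\mathrm T}/\sum_i\pi_i$, and Lemma 3 applies. This proves (16), and with it condition (a).

For (b), put $D=\operatorname{diag}(d_i)$ and $G=\gamma F/s$. On $|z|>1$, the characteristic polynomial equals

$$\det\big(I-(I-\Psi)W\big)\det(I+GD)$$

times nonvanishing factors. The first determinant is nonzero by Lemma 2. By (a), the closed-loop matrix $T=(I+GD)^{-1}G$ is analytic there. The identity $(I+GD)(I-TD)=I$ shows that the second determinant is also nonzero. ∎

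As in [3], the gains in (13) do not use the convexity constant $m$. The next proposition compares (13) with two existing algorithms.

**Proposition 1.** Let Assumptions 1 and 2 hold.

(i) Suppose that the imbalance is exactly $\kappa$. Let the gains of (2) satisfy the conditions of [3, Theorem 1], namely

$$(\delta+1)\beta>2\gamma K,\qquad(2\delta+1)\lambda_2\alpha>\tfrac{17}2(\delta+1)^2\beta$$

for some $\delta>0$. Here $\lambda_2$ is the smallest nonzero eigenvalue of $\Xi\mathcal L+\mathcal L^{\mathrm T}\Xi$. Then any time constant of the Euler scheme, for any step size, is at least $\kappa/N^2$.

(ii) Consider the push–pull method [7, 8] with the weights

$$x^+=Wx-\gamma y,\qquad y=v+\nabla\tilde f(x),\qquad v^+=\Xi W\Xi^{-1}y-\nabla\tilde f(x),$$

started from $x=v=0$. Agent $i$ stores two states and transmits $x_i$ and $y_i/\xi_i$. With $\gamma=\varepsilon^3/(16NK)$, this method satisfies (16) with $\tau=O(N^{19}H^9K/m)$, independently of $\kappa$.

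*Proof.* (i) Let $t_s$ be the step size. With identical quadratic costs, the agents perform gradient descent, so $1/\tau\le t_s\gamma K$. The gain conditions imply $\gamma K<2\alpha\lambda_2/17$.

Take the coordinate vector of an agent with $\xi_j=1/\kappa$, and project it onto $\mathbf 1^\perp$. Its Rayleigh quotient gives $\lambda_2\le2N/\kappa$. By (b), the trace of the Jacobian is at least $-2\nu$. Since $\operatorname{tr}(\Xi\mathcal L)\ge1$, this gives $t_s\alpha\le4N$. Combining the four bounds yields $1/\tau\le N^2/\kappa$.

(ii) Here $x=-(\gamma/s)Fg$ with $F=S_1S_2^{\mathrm T}$, where $S_1=s(zI-W)^{-1}$ and $S_2=s(zI-W^\dagger)^{-1}$. Apply Lemma 2 with all $\psi_i=1-1/z$. It gives $\|F\|_2\le N/\varepsilon^2$ for $|z|\ge1-\varepsilon$.

With $Z=\sum_i\xi_i$, both $S_1(1)$ and $S_2(1)$ equal $\mathbf 1\xi^{\mathrm T}/Z$. Hence $F(1)=(\|\xi\|^2/Z^2)\mathbf 1\mathbf 1^{\mathrm T}$, and $\|\xi\|^2/Z^2\ge1/\nu$. For $g\perp\mathbf 1$, the vector $F'(1)g=S_1(1)S_2'(1)^{\mathrm T}g$ is a multiple of $\mathbf 1$. Lemma 3 completes the proof. ∎

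## Example validation

The bounds meet on an explicit family, similar to the extremal graphs of [4]. Let $\mathcal E_j$ have agents $1,\ldots,j$. Agent $i$ listens to every agent with a smaller index, and also to agent $i+1$ if $i<j$.

Every agent other than 1 listens to agent 1. Thus $\mathcal L_\circ\mathbf 1=\mathbf 1$, and the hitting time is 1. Summing the first $i$ coordinates of $\xi^{\mathrm T}\mathcal L=0$ gives $\xi_i=i\sum_{l>i}\xi_l$ for $i<j$. Therefore

$$\xi_i=\frac{2i}{(i+1)!}\quad(i<j),\qquad\xi_j=\frac2{j!},$$

and the imbalance is $j!/2$.

**Corollary 1.** Fix $0<m<K$. Let $N\ge6$, $H\ge3$, $k\ge2$ and $1\le\kappa\le N!$. Consider state-only algorithms with $k$ states in which the law of agent $i$ depends only on $\xi_i$ and these parameters. Let $\tau_k$ be the infimum of the time constants that one such algorithm can have on all graphs satisfying Assumption 2. Then

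$$\frac{\kappa^{1/k}}{\operatorname{poly}(N,H,k)}\le\tau_k\le\operatorname{poly}(N,H,k)\,\kappa^{1/k}.$$

For $H=3$ and $\kappa=N!$, a time constant polynomial in $N$ requires $k=\Omega(N)$, and $k=N$ suffices.

*Proof.* The upper bound is Theorem 2. For the lower bound, take the largest $j\le N-4$ with $j!/2\le\kappa$. Then $j\ge2$ and $j!/2\ge\kappa/(2N^4)$. Apply Theorem 1(i) to $\mathcal E_j$. Both extended graphs satisfy Assumption 2. The old agents have the same laws on both, and all new agents use the law assigned to $\xi_i=1$. The last statement follows from $\log N!=\Theta(N\log N)$. ∎

For a numerical instance, take $\mathcal G=\mathcal E_{46}$, $N=50$, $H=3$, $K/m=3$ and $k=2$. Then (8) gives $\tau>10^{13}$ rounds for any laws that work on both $\mathcal G_{2,2}$ and $\mathcal G_{1,2}$, with a common law for the new agents. At the 100 Hz rate used in [3], this exceeds three thousand years.

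## Conclusion

For time-invariant algorithms with the information structure of (2), the optimal exponent of the imbalance with $k\ge2$ states is $1/k$. The gains certified in [3] cost an exponent of at least 1. With the same memory and messages, this can be reduced to $1/2$ and no further. Transmitting one auxiliary vector removes the dependence on the imbalance.

We have not optimized the polynomial factors or studied the sensitivity of (13) to rounding errors. The lower bound requires the same laws to work on two nearly identical graphs. The best exponent for laws tuned to one exactly known graph remains open.
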